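# Proximal gradient with adjoint mismatch beyond monotonicity: the exact mismatch radius for polyhedral and ridge-sum penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient algorithm for penalized least squares in Hilbert spaces when the adjoint of the forward operator $H$ is replaced by an operator $K$. The known convergence theorem requires $KH+\kappa\,\mathrm{Id}$ to be cocoercive, where $\kappa\ge0$ weights a quadratic penalty. If $\kappa=0$ and $H$ is not injective, this fails for arbitrarily small mismatches. We remove cocoercivity, and even monotonicity, for penalties that are polyhedral or are finite sums of convex functions of linear forms. We assume that $H$ has closed range or that $\kappa>0$, and that the relaxation parameters lie in $[0,1]$ and have infinite sum. We identify an explicit radius $\sigma>0$ such that, if $\|K-H^*\|<\sigma$ and a fixed point exists, the iterates converge strongly for an explicit range of step-sizes. No larger radius is valid over the corresponding class of penalties. We also prove a sharp data-space error bound that needs no strong convexity, and obtain a dimension-free radius in sparse recovery.

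## 1. Introduction

A standard way of recovering a signal $\bar x$ in a real Hilbert space $\mathcal H$ from data $y=H\bar x+b$ in a real Hilbert space $\mathcal G$ is to minimize

$$f(x)=\tfrac12\|Hx-y\|^2+g(x)+\tfrac\kappa2\|x\|^2. \tag{1}$$

Here $H\neq0$ is a bounded linear operator, $b$ is noise, $g$ is a convex penalty and $\kappa\ge0$. Each step of the proximal gradient algorithm (PGA) for (1) applies both $H$ and $H^*$. In tomography, $H^*$ is routinely replaced by a cheaper backprojector $K$, and the usual convergence theory no longer applies.

For $g=0$ in finite dimension, convergence is decided by the spectrum of $L=KH+\kappa\,\mathrm{Id}$ [8, 9]. For general $g$, the reference result is due to Chouzenoux, Pesquet, Riddell, Savanier and Trousset [5]. They prove weak convergence when $L$ is $\eta$-cocoercive, the step-size is below $2\eta$ and a fixed point exists [5, Proposition 3.15]. Under a strong monotonicity assumption, they also bound the distance from the fixed point to the minimizer [5, Theorem 3.11].

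Later work keeps hypotheses of this kind. The preconditioned and primal-dual methods of [4, 18] rely on cocoercivity. Lorenz and Schneppe [12] need strong convexity moduli that dominate the mismatch. Chouzenoux, Pesquet and Roldán [6] replace cocoercivity by monotonicity of the mismatched inclusion, using algorithms with two forward evaluations per step. Pesquet and Roldán [15] analyze a nonlinear forward-backward method under a comonotonicity condition of weak Minty type.

Monotonicity is very restrictive for underdetermined problems. If $\kappa=0$, it forces $\operatorname{ran}(KH)\perp\operatorname{Ker}H$. The admissible operators $K$ then form a set with empty interior as soon as $\operatorname{Ker}H\ne\{0\}$. The usual remedy is to increase $\kappa$, which biases the reconstruction.

We show that, for small mismatches, this remedy is unnecessary for a large class of penalties. It includes $\ell_1$ penalties in finite frames, anisotropic total variation, Huber and entropy priors, polyhedral constraints, and their sums. Under Assumption 3.1 below, we obtain:

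- strong convergence whenever a fixed point exists, $\|K-H^*\|<\sigma$ and the step-size satisfies an explicit bound (Theorem 3.12(i));
- optimality of the radius $\sigma$ over the class of penalties (Proposition 3.13);
- for $\kappa=0$, the same conclusion on a whole neighborhood of each nondegenerate operator $K_0$ admitted in [5] (Theorem 3.12(ii));
- a sharp data-space error bound without strong convexity (Theorem 3.6);
- a dimension-free radius for $\ell_1$ recovery of sparse signals, under standard conditions on $H$ (Corollary 4.3).

Unlike [5], we restrict $g$, exclude over-relaxation, and require a nonincreasing bound on the iteration-dependent errors in $K$. Some restriction on $g$ is unavoidable, by Proposition 3.13(iii).

Section 2 defines the penalties and the radius. Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

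We write $\mathcal B(\mathcal G,\mathcal H)$ for the bounded linear operators, $\Gamma_0(\mathcal H)$ for the proper lower semicontinuous convex functions, and $\iota_C$ for the indicator function of $C$. The symbols $\operatorname{gra}$ and $\operatorname{sp}$ denote graph and spectrum. A linear operator $L$ is $\eta$-cocoercive if $\langle x\mid Lx\rangle\ge\eta\|Lx\|^2$ for all $x$. For a closed subspace $V$, we denote by $P_V$ the orthogonal projector, by $H_V$ the restriction of $H$ to $V$, and we set $G_V=H_V^*H_V$. Finally,

$$M=H^*H+\kappa\,\mathrm{Id},\qquad \ell=\|H\|^2+\kappa .$$

In proofs, $c$ and $C$ are positive constants that may change from line to line.

### 2.2. Structured penalties and their radius

**Definition 2.1.** Let $\mathcal V$ be a finite family of closed subspaces of finite codimension, with $\mathcal H\in\mathcal V$. A function $g\in\Gamma_0(\mathcal H)$ is *$\mathcal V$-structured* in either of the following cases.

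**(R)** It is a ridge sum $g=\sum_{i=1}^q\varphi_i(\langle a_i\mid\cdot\rangle)$ with arbitrary $\varphi_i\in\Gamma_0(\mathbb R)$, and $\mathcal V$ contains $V_I=\{a_i: i\in I\}^\perp$ for every $I\subset\{1,\dots,q\}$.

**(P)** It is polyhedral, that is, a finite maximum of continuous affine functions plus the indicator function of a finite intersection of closed half-spaces. Moreover, $\mathcal V$ contains $(U-U)^\perp$ for each of the finitely many nonempty values $U$ of $\partial g$.

For a separable penalty on $\mathbb R^N$, one may take for $\mathcal V$ the coordinate subspaces. The *mismatch radius* is

$$\sigma=\inf\Big\{s+\frac\kappa s\ :\ s>0,\ s^2\in\operatorname{sp}G_V,\ V\in\mathcal V\Big\}. \tag{2}$$

It is finite, and $\sigma\ge2\sqrt\kappa$. If $\operatorname{ran}H$ is closed, then so is each $H(V)$, and $\sigma>0$ even for $\kappa=0$. In finite dimension with $\kappa=0$, $\sigma$ is the smallest nonzero singular value of the restrictions $H_V$. It depends neither on $y$, nor on the weight of the penalty, nor on the functions $\varphi_i$.

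**Remark 2.2.** In case (R) we may assume that $\partial g(x)=\sum_i\partial\varphi_i(\langle a_i\mid x\rangle)a_i$ for all $x$. To see this, work in the span of the $a_i$. If $\langle a_i\mid\cdot\rangle$ equals a constant $t$ on $\operatorname{dom}g$, replace $\varphi_i$ by the polyhedral function $\varphi_i(t)+\iota_{\{t\}}$, which leaves $g$ unchanged. Every other form $\langle a_i\mid\cdot\rangle$ maps the relative interior of $\operatorname{dom}g$ into the interior of $\operatorname{dom}\varphi_i$. The sum and chain rules [17, Theorems 23.8 and 23.9] therefore apply.

## 3. Convergence analysis without monotonicity

### 3.1. The mismatched iteration

Given $x_0\in\mathcal H$ and $\gamma>0$, the algorithm of [5] is

$$x_{n+1}=x_n+\theta_n\Big(\operatorname{prox}_{\gamma g}\big((1-\gamma\kappa)x_n-\gamma K_n(Hx_n-y)\big)-x_n\Big). \tag{3}$$

The following conditions are in force unless otherwise stated.

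**Assumption 3.1.**

1. The penalty $g$ is $\mathcal V$-structured, and either $\kappa>0$ or $\operatorname{ran}H$ is closed.
2. We have $\theta_n\in[0,1]$ and $\sum_n\theta_n=+\infty$.
3. The operators $K,K_n\in\mathcal B(\mathcal G,\mathcal H)$ satisfy $\|K_n-K\|\le\omega_n$, where $(\omega_n)$ is nonincreasing and $\sum_n\theta_n\omega_n<+\infty$.

**Notation 3.2.** Set $L=KH+\kappa\,\mathrm{Id}$ and $E=K-H^*$. The fixed point set of the iteration with operator $K$ is

$$\mathcal F=\{x\in\mathcal H:\ 0\in Lx-Ky+\partial g(x)\}.$$

With a pair $(\tilde x,\tilde u)\in\operatorname{gra}\partial g$ we associate

$$\psi(p)=g(\tilde x+p)-g(\tilde x)-\langle\tilde u\mid p\rangle\ge0 .$$

In case (R), Remark 2.2 gives $\psi=\sum_i\psi_i(\langle a_i\mid\cdot\rangle)$, with $\psi_i\in\Gamma_0(\mathbb R)$ and $\psi_i\ge\psi_i(0)=0$. Moreover, each $(p,u)\in\operatorname{gra}\partial\psi$ satisfies

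$$u=\sum_i\upsilon_ia_i,\qquad \upsilon_i\in\partial\psi_i(t_i),\qquad t_i=\langle a_i\mid p\rangle,\qquad \upsilon_it_i\ge0. \tag{4}$$

### 3.2. Properties of structured subdifferentials

Fix any $(\tilde x,\tilde u)\in\operatorname{gra}\partial g$. The first lemma reduces $\partial\psi$ to finitely many linear problems. In case (R) it adapts the convex hull property of weighted least squares due to Dikin [7] and to Ben-Tal and Teboulle [2]. The related bounds on scaled pseudoinverses are in [14, 19, 20]. Case (P) uses the piecewise affine structure familiar from [16].

**Lemma 3.3.** *Let $\Lambda$ be a bounded, strongly monotone linear operator on $\mathcal H$. Let $R_Vv$ be the unique $x\in V$ with $\Lambda x-v\in V^\perp$. Then, for every $(p,u)\in\operatorname{gra}\partial\psi$,*

$$p\in\operatorname{conv}\{R_V(\Lambda p+u):V\in\mathcal V\}.$$

*Proof.* The operators $R_V$ are well defined by the Lax–Milgram lemma. Put $v=\Lambda p+u$.

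(R): For $\lambda\in[0,+\infty[^q$, let $\Lambda_\lambda=\Lambda+\sum_i\lambda_i\langle a_i\mid\cdot\rangle a_i$. Let $X(I,\lambda)$ be the unique $x\in V_I$ with $\Lambda_\lambda x-v\in V_I^\perp$. By (4), $p=X(I,\lambda)$ for $I=\{i:t_i=0\}$, with $\lambda_i=\upsilon_i/t_i$ outside $I$ and $\lambda_i=0$ on $I$.

We show that every $X(I,\lambda)$ lies in the convex hull, by induction on the number of nonzero entries of $\lambda$. The case $\lambda=0$ is immediate. Let $\lambda_j>0$, and let $\lambda'$ be obtained by setting this entry to zero. Put $x'=X(I,\lambda')$, and let $z\in V_I$ solve $\Lambda_{\lambda'}z-a_j\in V_I^\perp$.

If $z=0$, then $a_j\perp V_I$ and $X(I,\lambda)=x'$. Otherwise $\beta=\langle a_j\mid z\rangle=\langle\Lambda_{\lambda'}z\mid z\rangle>0$, and substitution shows that

$$X(I,\lambda)=x'-\frac{\lambda_j\langle a_j\mid x'\rangle}{1+\lambda_j\beta}\,z,\qquad X(I\cup\{j\},\lambda')=x'-\frac{\langle a_j\mid x'\rangle}{\beta}\,z .$$

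Thus $X(I,\lambda)$ lies on the segment joining $X(I,\lambda')$ and $X(I\cup\{j\},\lambda')$.

(P): For each nonempty value $U$ of $\partial\psi$, the set $C_U=\bigcap_{u'\in U}(\partial\psi)^{-1}(u')$ is closed and convex. The finitely many products $C_U\times U$ have union $\operatorname{gra}\partial\psi$. Monotonicity on such a product gives $C_U-C_U\subset V_U:=(U-U)^\perp\in\mathcal V$.

The map $X=(\Lambda+\partial\psi)^{-1}$ is Lipschitz on $\mathcal H$, with $X(0)=0$ and $X(v)=p$. Hence the sets

$$\{t\in[0,1]:(X(tv),\,tv-\Lambda X(tv))\in C_U\times U\}$$

are closed and cover $[0,1]$. They are intervals, because the defining condition is equivalent to $tv\in\Lambda C_U+U$. Choose a partition $0=t_0<\dots<t_J=1$ with each $[t_k,t_{k+1}]$ inside one of them, indexed by $U_k$. Then $X(t_{k+1}v)-X(t_kv)=(t_{k+1}-t_k)R_{V_{U_k}}v$. Summing over $k$ concludes. ∎

The next estimates take the place of cocoercivity.

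**Proposition 3.4.** *Let $(p,u)\in\operatorname{gra}\partial\psi$ and $x\in\mathcal H$. Set $d=p-x$ and $w=Mx+u$.*

*(i) We have $\|Hx\|\le\|w\|/\sigma+\sqrt\ell\,\|d\|$.*

*(ii) If $\kappa=0$, then $\|Hx\|^2\le\|w\|^2/\sigma^2+\ell\|d\|^2$.*

*(iii) Suppose that $\kappa=0$, and that $K_0\in\mathcal B(\mathcal G,\mathcal H)$ and $\mu>0$ satisfy*

$$(\forall z\in\mathcal H)\qquad\langle z\mid K_0Hz\rangle\ge\mu\|Hz\|^2. \tag{5}$$

*Then $\mu\sigma\|Hp\|\le\|K_0Hp+u\|$.*

*Proof.* For $\Lambda=H^*H+t\,\mathrm{Id}$ with $t>0$, we have $R_V=(G_V+t\,\mathrm{Id})^{-1}P_V$. By spectral calculus,

$$\|HR_V\|=\sup\{s/(s^2+t):\ s\ge0,\ s^2\in\operatorname{sp}G_V\}, \tag{6}$$

with value $0$ if $V=\{0\}$.

(i): For $\kappa=0$ this follows from (ii). For $\kappa>0$, take $\Lambda=M$. Since $Mp+u=w+Md$, Lemma 3.3 shows that $x$ is a convex combination of the vectors $R_Vw-(\mathrm{Id}-R_VM)d$. By (6), $\|HR_V\|\le1/\sigma$. Moreover, $R_VM$ is the orthogonal projector onto $V$ for the scalar product $\langle\cdot\mid M\cdot\rangle$. Hence $\|H(\mathrm{Id}-R_VM)d\|^2\le\langle d\mid Md\rangle\le\ell\|d\|^2$.

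(ii): Take $\Lambda=M+t\,\mathrm{Id}$, so that $\Lambda p+u=w+H^*Hd+tp$. By (6), $\|HR_V\|\le1/\sigma$. As $t\downarrow0$, $HR_VH^*$ tends to the orthogonal projector $\Pi_V$ onto $H(V)$. By Lemma 3.3, $Hx$ is therefore a convex combination of finitely many vectors of the form

$$HR_Vw-(\mathrm{Id}-\Pi_V)Hd+o(1).$$

The first two terms are orthogonal. The claim follows from the convexity of $\|\cdot\|^2$ on letting $t\downarrow0$.

(iii): Take $\Lambda=K_0H+t\,\mathrm{Id}$. Let $z=R_Vv$, and let $z'\in V$ be the component of $z$ orthogonal to $V\cap\operatorname{Ker}H$. Then $Hz'=Hz$, $\langle z'\mid z\rangle\ge0$ and $\sigma\|z'\|\le\|Hz\|$. Hence

$$\mu\|Hz\|^2\le\langle z'\mid\Lambda z\rangle=\langle z'\mid v\rangle\le\|Hz\|\,\|v\|/\sigma .$$

So $\|HR_V\|\le1/(\mu\sigma)$. Apply Lemma 3.3 and let $t\downarrow0$. ∎

We also need to control $\psi$ at points where it has a small subgradient.

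**Lemma 3.5.** *Let $h(r)=\sup\{\psi(p):(p,u)\in\operatorname{gra}\partial\psi,\ \|u\|\le r\}$. Then $\int_0^{r_0}h(r)r^{-2}\,dr<+\infty$ for some $r_0>0$. If $g$ is polyhedral, or if every $\varphi_i$ is piecewise linear-quadratic, then $h(r)=O(r^2)$ as $r\downarrow0$.*

*Proof.* (P): The operator $\partial\psi$ takes finitely many closed values. For small $r$, any value meeting the ball of radius $r$ contains $0$, so $h(r)=0$.

(R): For each of the finitely many sign patterns of $(\langle a_i\mid p\rangle)_i$, fix a vector $z$ with that pattern such that each nonzero $|\langle a_i\mid z\rangle|$ is at least $1$. By (4), $\langle u\mid z\rangle\ge\sum_{t_i\ne0}|\upsilon_i|$. Hence $|\upsilon_i|\le C\|u\|$ whenever $t_i\neq0$.

Let $\psi_i'$ be the right derivative of $\psi_i$ on the interior of its domain, and let $\Omega_i(r)=\{t:0<|\psi_i'(t)|\le Cr\}$. The number $\psi_i(t_i)$ is the integral of $|\psi_i'|$ between $0$ and $t_i$, where $|\psi'_i|\le|\upsilon_i|$. Together with Tonelli's theorem, this gives

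$$h(r)\le\sum_i\int_{\Omega_i(r)}|\psi_i'(t)|\,dt,\qquad \int_0^{r_0}\frac{h(r)}{r^2}\,dr\le C\sum_i\operatorname{meas}\Omega_i(r_0).$$

On each side of $0$, $|\psi_i'|$ is nondecreasing in $|t|$. So $\Omega_i(r_0)$ is bounded for small $r_0$. If $\psi_i'$ is piecewise affine with finitely many pieces, then $\operatorname{meas}\Omega_i(r)=O(r)$, which gives the last claim. ∎

### 3.3. Fixed points and error bound

Proposition 3.4(i) with $d=0$ yields

$$v\in\partial f(x),\ \ v'\in\partial f(x')\quad\Longrightarrow\quad\sigma\|H(x-x')\|\le\|v-v'\|. \tag{7}$$

Thus $Z=H\circ(\partial f)^{-1}$ is single-valued and $\sigma^{-1}$-Lipschitz on $\operatorname{ran}\partial f$.

**Theorem 3.6.** *Suppose that $\varepsilon=\|K-H^*\|<\sigma$. Let $\hat x$ minimize $f$, and set $r=\|(K-H^*)(H\hat x-y)\|$.*

*(i) The operator $H$ is constant on $\mathcal F$, and every $\tilde x\in\mathcal F$ satisfies*

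$$\|H(\tilde x-\hat x)\|\le\frac r{\sigma-\varepsilon}. \tag{8}$$

*If $f$ is $\nu$-strongly convex with $\nu>0$, then also $\|\tilde x-\hat x\|\le\sigma r/(\nu(\sigma-\varepsilon))$.*

*(ii) The set $\mathcal F$ is nonempty if $\operatorname{ran}\partial f$ contains the closed ball with center $0$ and radius $\sigma r/(\sigma-\varepsilon)$. This holds if $\kappa>0$, if $g$ is supercoercive, or if $\operatorname{dom}g$ is bounded.*

*Proof.* We have $x\in\mathcal F$ if and only if $-E(Hx-y)\in\partial f(x)$.

(i): For $x,x'\in\mathcal F$, (7) gives $\sigma\|H(x-x')\|\le\varepsilon\|H(x-x')\|$, so $Hx=Hx'$. Next, $v=-E(H\tilde x-y)$ satisfies

$$\sigma\|H(\tilde x-\hat x)\|\le\|v\|\le r+\varepsilon\|H(\tilde x-\hat x)\|.$$

This gives (8) and $\|v\|\le\sigma r/(\sigma-\varepsilon)$. Under strong convexity, $\nu\|\tilde x-\hat x\|\le\|v\|$.

(ii): The map $v\mapsto-E(Z(v)-y)$ is $(\varepsilon/\sigma)$-Lipschitz and its value at $0$ has norm $r$. It therefore maps the ball into itself and has a fixed point $v$. Any $x\in(\partial f)^{-1}(v)$ belongs to $\mathcal F$. In the three special cases, $f$ is supercoercive, so $\partial f$ is surjective. ∎

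### 3.4. Convergence theorem

The distance to a fixed point need not decrease along (3). We use instead a descent argument, in the tradition of error bound and Kurdyka–Łojasiewicz analyses [1, 13]. Integral growth conditions related to the one below appear in [3].

**Lemma 3.7.** *Let $\bar h:[0,+\infty[\to[0,+\infty]$ be nondecreasing, with $\bar h(r)\ge r^2$ and $\int_0^{r_0}\bar h(r)r^{-2}dr<+\infty$ for some $r_0>0$. Let $c>0$, and suppose that nonnegative real sequences satisfy*

$$\Phi_{n+1}\le\Phi_n-\theta_n(\Delta_n+cs_n^2),\qquad\Phi_n\le\Delta_n+\bar h(s_n). \tag{9}$$

*Then $\sum_n\theta_ns_n<+\infty$.*

*Proof.* Since $\sum\theta_ns_n^2<+\infty$, the indices with $s_n>r_0/2$ contribute a finite amount.

If $\Phi_n>2\bar h(s_n)$, then $\Delta_n\ge\Phi_n/2$ and $s_n\le\sqrt{\Phi_n}$. Thus

$$\sqrt{\Phi_n}-\sqrt{\Phi_{n+1}}\ge\frac{\Phi_n-\Phi_{n+1}}{2\sqrt{\Phi_n}}\ge\frac{\theta_ns_n}4,$$

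so these indices also contribute a finite amount.

Let $J$ be the set of remaining indices with $s_n>0$. For $r>0$, let $n$ be the first index in $J$ with $s_n\le r$, if there is one. Then

$$c\sum_{k\in J,\ s_k\le r}\theta_ks_k^2\le\Phi_n\le2\bar h(r).$$

If there is none, the sum is empty. Divide by $r^2$ and integrate over $]0,r_0[$. This shows that $\sum_{k\in J}\theta_ks_k^2(1/s_k-1/r_0)$ is finite, and each term is at least $\theta_ks_k/2$. ∎

From now on, fix $\tilde x\in\mathcal F$ and define $\psi$ using $\tilde u=Ky-L\tilde x$. For $x,e\in\mathcal H$, describe a step from $x$ with error $e$ by

$$p=\operatorname{prox}_{\gamma\psi}(x-\gamma(Lx+e)),\qquad d=p-x,\qquad u=-d/\gamma-Lx-e\in\partial\psi(p). \tag{10}$$

**Definition 3.8.** A function $Q:\mathcal H\to[0,+\infty[$ is a *certificate* if there are $c,C>0$ such that, for all $x,e\in\mathcal H$ and $\theta\in[0,1]$,

$$\|Hx\|^2\le CQ(x),\qquad Q(x)+\|Lx\|^2\le C(\|d\|^2+\|e\|^2), \tag{11}$$

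$$Q(x+\theta d)-Q(x)\le\theta\big(-\langle u\mid d\rangle-c\|d\|^2+C\|e\|^2\big). \tag{12}$$

**Proposition 3.9.** *If a certificate exists, then $\sum_n\|x_{n+1}-x_n\|<+\infty$ and $(x_n)$ converges strongly to a point of $\mathcal F$. The convergence is R-linear if, in addition, $\omega_n\equiv0$, $\inf\theta_n>0$, and either $h(r)=O(r^2)$ or $\|\cdot\|^2\le CQ$.*

*Proof.* The iterates may lie outside $\operatorname{dom}g$, so we first remove the contribution of $x_0$. Set

$$\pi_n=\prod_{k<n}(1-\theta_k),\qquad\xi_n=x_n-\tilde x-\pi_n(x_0-\tilde x).$$

Then $\pi_n\downarrow0$ and $\sum_{k\ge n}\theta_k\pi_k=\pi_n$. Iteration (3) becomes $\xi_0=0$, $\xi_{n+1}=\xi_n+\theta_nd_n$. Here $(p_n,d_n,u_n)$ is given by (10) with $x=\xi_n$ and

$$e_n=(K_n-K)(Hx_n-y)-\pi_n(\gamma^{-1}\mathrm{Id}-L)(x_0-\tilde x).$$

In particular, $\xi_n\in\operatorname{dom}\psi$ and $\|e_n\|\le C(\omega_n+\pi_n)(1+\|H\xi_n\|)$.

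Let $\Psi=\psi+Q$ and $\Delta_n=\psi(\xi_n)-\psi(p_n)+\langle u_n\mid d_n\rangle\ge0$. The convexity of $\psi$ and (12) give

$$\Psi(\xi_{n+1})\le\Psi(\xi_n)-\theta_n\big(\Delta_n+c\|d_n\|^2-C\|e_n\|^2\big). \tag{13}$$

By (11), it follows that $1+\Psi(\xi_{n+1})\le(1+C\theta_n(\omega_n+\pi_n)^2)(1+\Psi(\xi_n))$. Hence $(\Psi(\xi_n))$ and $(H\xi_n)$ are bounded. So $\|e_n\|\le\tau_n:=C_1(\omega_n+\pi_n)$ for some $C_1>0$. The sequence $(\tau_n)$ is nonincreasing, and $\sum\theta_n\tau_n<+\infty$.

With the constants of (13), put

$$s_n=(\|d_n\|^2+\tau_n^2)^{1/2},\qquad\Phi_n=\Psi(\xi_n)+(c+C)\sum_{k\ge n}\theta_k\tau_k^2 .$$

The first inequality in (9) holds. For the second, note that

$$\Psi(\xi_n)=\Delta_n+\psi(p_n)-\langle u_n\mid d_n\rangle+Q(\xi_n).$$

By (10) and (11), $\|u_n\|=O(s_n)$ and $Q(\xi_n)=O(s_n^2)$. Also $\tau_k\le s_n$ for $k\ge n$. The second inequality in (9) therefore holds, for a large $C_2\ge1$, with

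$$\bar h(r)=h(C_2r)+C_2r^2+C_2\sum_k\theta_k\min(\tau_k,r)^2 .$$

Since $\int_0^\infty\min(\tau,r)^2r^{-2}dr=2\tau$, Lemmas 3.5 and 3.7 give $\sum\theta_ns_n<+\infty$. Moreover,

$$\|x_{n+1}-x_n\|\le\theta_n(s_n+\pi_n\|x_0-\tilde x\|). \tag{14}$$

So the increments are summable, $\xi_n$ tends to some $\xi$, and $x_n\to\tilde x+\xi$. As $\sum\theta_n=+\infty$, a subsequence of $(s_n)$ tends to $0$. Passing to the limit in (10) along it gives $-L\xi\in\partial\psi(\xi)$, that is, $\tilde x+\xi\in\mathcal F$.

Under the additional assumptions, $s_n\to0$ and $\sum_{k\ge n}\theta_k\tau_k^2\le\tau_n^2$. Also $\psi(p_n)=O(s_n^2)$. This follows either from the bound on $h$, or from $\psi(p_n)\le\langle u_n\mid p_n\rangle$ and $\|p_n\|=O(s_n)$. Thus $\Phi_n\le C(\Delta_n+cs_n^2)$ for large $n$. By (9), $\Phi_n$ and then $s_n$ decay geometrically, and (14) concludes. ∎

We now construct two certificates. The first applies near $H^*$.

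**Lemma 3.10.** *Let $\varepsilon=\|K-H^*\|$ and $A,B>0$. Suppose that, for all $x\in\mathcal H$ and $(p,u)\in\operatorname{gra}\partial\psi$,*

$$\|Hx\|^2\le A\|Mx+u\|^2+B\|p-x\|^2. \tag{15}$$

*Suppose also that $\varepsilon^2A<1$ and*

$$\gamma<\frac2{\ell+\varepsilon\sqrt{A\ell^2+4B}}. \tag{16}$$

*Then $Q(x)=\frac12\langle x\mid Mx\rangle$ is a certificate.*

*Proof.* In (10), put $D=\|d\|$, $w=Mx+u$ and $z=EHx+e$. Then $w=-d/\gamma-z$. By (15),

$$\|Hx\|\le\sqrt A\,(D/\gamma+\varepsilon\|Hx\|+\|e\|)+\sqrt B\,D .$$

Hence $\|Hx\|+\|w\|\le C(D+\|e\|)$, which proves (11) when $\kappa=0$. When $\kappa>0$, we also have $\kappa\|p\|^2\le\langle Mp+u\mid p\rangle=\langle w+Md\mid p\rangle$. So $\|x\|\le C(D+\|e\|)$, and (11) follows again.

For (12) we may assume $D>0$. By (16), there are $\varepsilon_1>\varepsilon$ and $\rho>\ell/2$ such that

$$\varepsilon_1^2A<1,\qquad\rho+\varepsilon_1\sqrt{A\rho^2+B}\le1/\gamma .$$

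Young's inequality and (15) give $\|z\|^2\le\varepsilon_1^2(A\|w\|^2+BD^2)+C\|e\|^2$. The components of $z$ and $w$ orthogonal to $d$ are opposite. Since $\varepsilon_1^2A<1$, they can be dropped from both sides. With $\zeta=-\langle w\mid d\rangle/D$, this leaves

$$(D/\gamma-\zeta)^2\le\varepsilon_1^2(A\zeta^2+BD^2)+C\|e\|^2 .$$

Let $k(t)=t+\varepsilon_1\sqrt{At^2+BD^2}$. We obtain $k(\zeta)\ge D/\gamma-C\|e\|\ge k(\rho D)-C\|e\|$. The slope of $k$ is at least $1-\varepsilon_1\sqrt A>0$, so $\zeta\ge\rho D-C\|e\|$. Consequently,

$$Q(x+\theta d)-Q(x)+\theta\langle u\mid d\rangle\le\theta\big(\langle w\mid d\rangle+\tfrac\ell2D^2\big)\le\theta\big(-(\rho-\tfrac\ell2)D^2+CD\|e\|\big).$$

Young's inequality gives (12). ∎

The second certificate applies near an operator $K_0$ that may be far from $H^*$.

**Lemma 3.11.** *Let $\kappa=0$, let $K_0$ satisfy (5), let $K_0H$ be $\eta$-cocoercive, and let $\gamma<2\eta$. There is $\varepsilon_0>0$, depending only on $\sigma,\|H\|,\|K_0\|,\mu,\eta,\gamma$, such that a certificate exists whenever $\|K-K_0\|<\varepsilon_0$.*

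*Proof.* Put $L_0=K_0H$, $\varepsilon=\|K-K_0\|$ and $\beta=\mu\gamma(2-\gamma/\eta)>0$. In (10), put $D=\|d\|$ and $Y=\|Hd\|$. Cocoercivity and (5) give

$$\|(\mathrm{Id}-\gamma L_0)d\|^2\le D^2-\beta Y^2. \tag{17}$$

We have $L_0p+u=-(\mathrm{Id}-\gamma L_0)d/\gamma-(K-K_0)Hx-e$. Proposition 3.4(iii) thus gives $\mu\sigma\|Hp\|\le D/\gamma+\varepsilon\|Hx\|+\|e\|$. For $\varepsilon\le\mu\sigma/2$, it follows that

$$\|Hx\|\le\chi_1(D+\gamma\|e\|),\qquad\chi_1=2\|H\|+2/(\gamma\mu\sigma). \tag{18}$$

If $z\in\operatorname{Ker}H$, then (5) gives $\langle x+tz\mid L_0x\rangle\ge0$ for every real $t$. So $L_0x\perp\operatorname{Ker}H$. Since $\mathcal H\in\mathcal V$, the component of $d$ orthogonal to $\operatorname{Ker}H$ has norm at most $Y/\sigma$. Hence $|\langle L_0x\mid d\rangle|\le\|K_0\|\|Hx\|Y/\sigma$. With $\chi_2=\chi_1\|K_0\|/\sigma>0$, we get

$$\langle u\mid d\rangle\le-(1/\gamma-\varepsilon\chi_1)D^2+\chi_2DY+CD\|e\|. \tag{19}$$

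Let $W=\mathrm{Id}-\gamma L$, $T=\operatorname{prox}_{\gamma\psi}\circ W$ and $\delta=T-\mathrm{Id}$. Define

$$Q(x)=\alpha\|\delta(x)\|^2,\qquad\alpha=\gamma\chi_2^2/\beta .$$

We have $\|\delta(x)-d\|\le\gamma\|e\|$, and (18) with $e=0$ reads $\|Hx\|\le\chi_1\|\delta(x)\|$. This proves (11).

For (12), write

$$\delta(x+\theta d)=(1-\theta)\delta(x)+\theta(\delta(x)-d)+T(x+\theta d)-Tx .$$

Its norm is at most $(1-\theta)\|\delta(x)\|+\theta(\gamma\|e\|+\|Wd\|)$. Using the convexity of the square and $\|\delta(x)\|^2\ge D^2-2\gamma D\|e\|$, we obtain

$$\|\delta(x+\theta d)\|^2-\|\delta(x)\|^2\le\theta\big(\|Wd\|^2-D^2+C\|e\|(D+\|e\|)\big).$$

By (17), $\|Wd\|^2-D^2\le-(\beta-\gamma^2\varepsilon^2)Y^2+2\gamma\varepsilon DY$. Together with (19), this bounds $Q(x+\theta d)-Q(x)+\theta\langle u\mid d\rangle$ by $\theta$ times

$$-(1/\gamma-\varepsilon\chi_1)D^2+(\chi_2+2\alpha\gamma\varepsilon)DY-\alpha(\beta-\gamma^2\varepsilon^2)Y^2+C\|e\|(D+\|e\|).$$

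At $\varepsilon=0$, the quadratic form in $(D,Y)$ equals $-D^2/\gamma+\chi_2DY-\gamma\chi_2^2Y^2$, which is negative definite. It remains so for $\varepsilon$ below some $\varepsilon_0\le\mu\sigma/2$ that depends only on the listed constants. Young's inequality then gives (12). ∎

We can now state the main result.

**Theorem 3.12.** *Let Assumption 3.1 hold and let $\mathcal F\ne\varnothing$. Suppose that one of the following conditions is satisfied.*

*(i) We have $\varepsilon=\|K-H^*\|<\sigma$, and $\gamma$ satisfies (16) with*

$$(A,B)=\Big(\frac1{\sigma^2},\ \ell\Big)\ \text{ if }\kappa=0,\qquad(A,B)=\Big(\frac2{\sigma^2+\varepsilon^2},\ \frac{2\ell\sigma^2}{\sigma^2-\varepsilon^2}\Big)\ \text{ if }\kappa>0 .$$

*(ii) We have $\kappa=0$, $\gamma<2\eta$ and $\|K-K_0\|<\varepsilon_0$. Here $K_0$ satisfies (5), $K_0H$ is $\eta$-cocoercive, and $\varepsilon_0$ is the constant of Lemma 3.11.*

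*Then, for every $x_0\in\mathcal H$, the sequence (3) satisfies $\sum_n\|x_{n+1}-x_n\|<+\infty$ and converges strongly to a point of $\mathcal F$.*

*Suppose moreover that $K_n\equiv K$ and $\inf\theta_n>0$. Then the convergence is R-linear if $\kappa>0$, if $g$ is polyhedral, or if every $\varphi_i$ is piecewise linear-quadratic.*

*Proof.* In case (i), $\varepsilon^2A<1$. For $\kappa=0$, (15) is Proposition 3.4(ii). For $\kappa>0$, it follows from Proposition 3.4(i) and the inequality $(a+a')^2\le a^2/t+a'^2/(1-t)$, with $t=(\sigma^2+\varepsilon^2)/(2\sigma^2)$. Lemma 3.10 then provides a certificate, which satisfies $Q\ge\kappa\|\cdot\|^2/2$. In case (ii), Lemma 3.11 provides a certificate. Apply Proposition 3.9 and Lemma 3.5. ∎

### 3.5. Sharpness

**Proposition 3.13.** *Take $K_n\equiv K$ and $y=0$.*

*(i) For every $\varepsilon>\sigma$ there are $V\in\mathcal V$, an operator $K$ with $\|K-H^*\|=\varepsilon$, and $x_0$ with the following property. For $g=\iota_V$, we have $0\in\mathcal F$, yet $\|x_n\|\to+\infty$ for every $\gamma>0$ and every admissible $(\theta_n)$.*

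*(ii) If $\dim\mathcal H<+\infty$, then for every $\varepsilon\in\,]0,\sigma[$, equality holds in (8), with $r>0$, for some $K$ and some $\mathcal V$-structured $g$.*

*(iii) There are $H:\mathbb R^3\to\mathbb R$ and $g\in\Gamma_0(\mathbb R^3)$, not structured, for which the divergence in (i) occurs with $\kappa=0$ and $K$ arbitrarily close to $H^*$.*

*Proof.* (i): By (2), there are $V\in\mathcal V$, $c>0$ and a compact interval $J\subset\,]0,+\infty[$ such that $t+\kappa-\varepsilon\sqrt t\le-c$ on $J$, and the spectral projector $P=1_J(G_V)$ is nonzero. Let $\phi(t)=t^{-1/2}$ on $J$ and $\phi=0$ elsewhere, and set

$$K=H^*-\varepsilon\,\phi(G_V)H_V^* .$$

Since $\phi(G_V)G_V\phi(G_V)=P$, we have $\|K-H^*\|=\varepsilon$. On $\operatorname{ran}P$,

$$P_VL=G_V+\kappa\,\mathrm{Id}-\varepsilon G_V^{1/2}\le-c\,\mathrm{Id}.$$

For $x_0\in\operatorname{ran}P\setminus\{0\}$, the iterates $x_{n+1}=x_n-\theta_n\gamma P_VLx_n$ stay in $\operatorname{ran}P$. They satisfy $\|x_{n+1}\|\ge(1+c\gamma\theta_n)\|x_n\|$.

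(ii): Choose $V\in\mathcal V$ and a unit vector $z\in V$ with $G_Vz=s^2z$ and $\sigma=s+\kappa/s$. Take $g=\iota_V-\langle z\mid\cdot\rangle$ and $K=H^*-(\varepsilon/s)\langle Hz\mid\cdot\rangle z$. Then $\hat x=z/(s\sigma)$ minimizes $f$, the point $\tilde x=z/(s(\sigma-\varepsilon))$ lies in $\mathcal F$, and $r=\varepsilon/\sigma$. Both sides of (8) equal $\varepsilon/(\sigma(\sigma-\varepsilon))$.

(iii): Let $g$ be the indicator function of the cone $\{(t,v)\in\mathbb R\times\mathbb R^2:\|v\|\le t\}$, and let $H=(1,-1,0)$. For small $\alpha>0$, put

$$x_0=(1,\cos\alpha,\sin\alpha)^\top,\qquad z=(1,-\cos\alpha,-\sin\alpha)^\top,\qquad K=z-\alpha x_0 .$$

Then $K\to H^*$ as $\alpha\downarrow0$. The vector $-z$ is normal to the cone along the ray through $x_0$. By induction, $x_{n+1}=(1+\theta_n\gamma\alpha(1-\cos\alpha))x_n$. ∎

The penalty $\iota_V$ in (i) is $\mathcal V$-structured, and $\iota_{V_I}$ is a ridge sum on the given vectors $a_i$. Hence **$\sigma$ is exactly the radius of the largest open ball around $H^*$ on which (3), with small step-sizes, converges for all $\mathcal V$-structured penalties and all data admitting a fixed point.**

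**Remark 3.14.** For $\kappa=0$, the step-size bound in Theorem 3.12(i) equals the classical value $2/\|H\|^2$ at $\varepsilon=0$. It exceeds $0.6/\|H\|^2$ for every $\varepsilon<\sigma$, because $\sigma\le\|H\|$. The example $g=0$, $K=(1+\varepsilon/\|H\|)H^*$ shows that no bound above $2/(\|H\|^2+\varepsilon\|H\|)$ is possible. Our bound is at least half of this value.

**Remark 3.15.** In finite dimension, if $K_0H$ is cocoercive, then (5) holds for some $\mu>0$ exactly when $\operatorname{Ker}(K_0H)=\operatorname{Ker}H$. This condition cannot be dropped from Theorem 3.12(ii). Indeed, suppose that $K_0Hz=0\ne Hz$, and let $K=K_0-t\langle Hz\mid\cdot\rangle z$ with $t>0$. Then $KH$ has a negative eigenvalue, and (3) diverges from $x_0=z$ for $g=0$ and $y=0$.

## 4. Examples

### 4.1. Comparison with monotonicity conditions

Suppose that $\operatorname{Ker}H\neq\{0\}$ and $\kappa\le\|H\|^2$. For a unit vector $x$ with $\|Hx\|=s$, the minimum of $\langle x\mid Lx\rangle$ over $\|K-H^*\|\le\varepsilon$ is $s^2-\varepsilon s+\kappa$. Every $s\in[0,\|H\|[$ occurs. So the largest ball on which $L$ is monotone has radius $2\sqrt\kappa$.

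In finite dimension, (2) involves only finitely many values of $s$. Hence $\sigma>2\sqrt\kappa$ for all but finitely many $\kappa$, and $\sigma$ has a positive limit as $\kappa\downarrow0$.

**Example 4.1 (missing data).** Let $H$ select some of the coordinates of $\mathbb R^N$, and let $g$ be separable. Then $\sigma=1+\kappa$.

Even this case need not satisfy a weak Minty inequality. Take $H=(1,0)$, $K=(1,\varepsilon)^\top$ with $0<\varepsilon<1$, $\kappa=0$, $y=1$ and $g=\iota_{[0,+\infty[^2}$. Then $\mathcal F=\{1\}\times[0,+\infty[$, and Theorem 3.12(i) applies. At $x=(1/2,t)$ with $t>0$, the operator $L\cdot{}-Ky+\partial g$ has the value $v=-K/2$. For every $\tilde x\in\mathcal F$, we have $\langle x-\tilde x\mid v\rangle\to-\infty$ as $t\to+\infty$. Thus $\langle x-\tilde x\mid v\rangle\ge-\rho\|v\|^2$ fails for every constant $\rho$.

**Example 4.2 (two orthogonal views).** Let $H$ return the row and column sums of an $n\times n$ image. Let $g$ be separable and $\kappa=0$. The matrices $H_VH_V^*$ are the signless Laplacians of the spanning subgraphs of the complete bipartite graph $K_{n,n}$. For bipartite graphs, these have the same spectra as the Laplacians.

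By Fiedler's bound [10], the smallest nonzero Laplacian eigenvalue of a connected graph on $k\ge2$ vertices is at least $2-2\cos(\pi/k)$, with equality for a path. Since $K_{n,n}$ has a Hamiltonian path, $\sigma=2\sin(\pi/(4n))$.

### 4.2. Sparse recovery

The radius $\sigma$ is a worst case over penalties and data, and it can be very small. However, Lemma 3.10 needs (15) at one fixed point only. For sparse signals, this gives a radius that does not depend on the dimensions.

**Corollary 4.3.** *Let $\mathcal H=\mathbb R^N$, $\mathcal G=\mathbb R^m$, $\kappa=0$ and $g=\lambda\|\cdot\|_1$ with $\lambda>0$. Let $k\in\{1,\dots,N\}$ and $c_1,c_2,c_3\ge1$ be such that:*

*(a) $\|x\|\le c_1(\|Hx\|+\|x_{S^c}\|_1/\sqrt k)$ for all $x$ and all index sets with $|S|\le k$;*

*(b) every $z\in\mathbb R^m$ equals $Hx$ for some $x$ with $\|x\|_1\le c_2\sqrt k\|z\|$;*

*(c) $\|Hx\|\le c_3\|x\|$ for all $k$-sparse $x$.*

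*Let $y=H\bar x+b$, where $\bar x$ is $j$-sparse and $\|b\|+2c_1\lambda\sqrt j\le\lambda\sqrt k/(8c_3)$. Suppose that*

$$\varepsilon=\|K-H^*\|\le\frac1{5c_1(1+5c_2)},\qquad\gamma<\frac1{\|H\|^2}.$$

*Then $\mathcal F\neq\varnothing$, and the conclusions of Theorem 3.12 hold.*

*Proof.* *Existence.* Set $R=\lambda\sqrt k/(4c_3)$ and $t=c_1(\lambda\sqrt j+\varepsilon R)$. The hypotheses give $\|b\|+2t\le R$, $t<\lambda\sqrt k$ and $j\le k$. For $\|z\|\le R$, let $f_z=f+\langle Ez\mid\cdot\rangle$. With $S=\operatorname{supp}\bar x$, we have $\|x\|_1-\|\bar x\|_1\ge\|x_{S^c}\|_1-\sqrt j\|x-\bar x\|$. By (a),

$$f_z(x)-f_z(\bar x)\ge\tfrac12\big(\|Hx-y\|^2-\|b\|^2\big)-t\big(\|Hx-y\|+\|b\|\big)+\big(\lambda-t/\sqrt k\big)\|x_{S^c}\|_1 .$$

By (a) again, $f_z$ is coercive. Its minimizers satisfy $\|Hx-y\|\le\|b\|+2t\le R$. So $z\mapsto Z(-Ez)-y$ maps the ball of radius $R$ into itself, and it is continuous by (7). Brouwer's theorem yields $\tilde x\in\mathcal F$ with $\|H\tilde x-y\|\le R$.

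*Verification of (15).* Let $\tilde u=-K(H\tilde x-y)$. By (c), any $k$ entries of $\tilde u$ have Euclidean norm at most $(c_3+\varepsilon)R<\lambda\sqrt k/2$. Hence $I=\{i:|\tilde u_i|>\lambda/2\}$ has fewer than $k$ elements. Moreover, $\tilde x$ vanishes outside $I$.

Let $(p,u)\in\operatorname{gra}\partial\psi$ with $z=Hp\ne0$, and put $v=Mp+u$. Then $\|u\|_\infty\le2\lambda$ and $u_ip_i\ge0$ for all $i$. For $i\notin I$, we have $u_ip_i\ge\lambda|p_i|/2$. Therefore

$$\|z\|^2+\tfrac\lambda2\|p_{I^c}\|_1\le\langle v\mid p\rangle\le c_1\|v\|\big(\|z\|+\|p_{I^c}\|_1/\sqrt k\big).$$

So either $\|z\|\le c_1\|v\|$ or $\lambda\sqrt k\le2c_1\|v\|$.

Choose $x'$ as in (b), with $Hx'=z$. By (a), $\|x'\|\le c_1(1+c_2)\|z\|$. Since $\|z\|^2=\langle v-u\mid x'\rangle$, we get

$$\|z\|\le c_1(1+c_2)\|v\|+2c_2\lambda\sqrt k .$$

In both alternatives, $\sigma'\|Hp\|\le\|Mp+u\|$ with $\sigma'=1/(c_1(1+5c_2))$. This also holds when $Hp=0$.

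Applying (a) to a coordinate vector shows that $\sigma'\le\sqrt\ell$. Hence $\sigma'\|Hx\|\le\|Mx+u\|+2\ell\|p-x\|$ for every $x$. Thus (15) holds with $A=5/\sigma'^2$ and $B=5\ell^2/\sigma'^2$. Since $\varepsilon\le\sigma'/5$, we have $\varepsilon^2A<1$, and the right-hand side of (16) is at least $1/\ell$. Lemmas 3.5 and 3.10 and Proposition 3.9 conclude. ∎

Condition (a) follows from the $\ell_2$-robust null space property, (b) is the $\ell_1$-quotient property [21], and (c) is an upper restricted isometry bound. For matrices with independent $\mathcal N(0,1/m)$ entries, $N\ge2m$, and $k\geq 1$ a small multiple of $m/\ln(eN/m)$, all three hold with high probability and absolute constants [11, Chapters 6, 9 and 11]. In that setting, iterative soft thresholding tolerates every mismatch below an absolute constant, from every starting point, with no quadratic regularization.

## 5. Conclusion

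For polyhedral and ridge-sum penalties, the mismatched PGA does not need a monotone forward operator. Under Assumption 3.1, and provided that a fixed point exists, its worst-case tolerance to mismatch is exactly the radius (2). This radius stays positive without quadratic regularization when $H$ has closed range. The same quantity controls the error that the mismatch causes in data space.

We have not settled the boundary case $\|K-H^*\|=\sigma$, the optimal step-size, or over-relaxation. Isotropic total variation and group norms are not covered by Definition 2.1. Proposition 3.13(iii) shows that an extension to all convex penalties is impossible.
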